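\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bg}{{\boldsymbol g}}
\newcommand{\bh}{{\boldsymbol h}}
\newcommand{\bc}{{\boldsymbol c}}
\newcommand{\bv}{{\boldsymbol v}}
\newcommand{\bw}{{\boldsymbol w}}
\newcommand{\br}{{\boldsymbol r}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cS}{{\mathcal S}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{A Sharp Separation Threshold for Uniformly Stable Demixing of Two Phase-Only Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two trains of point sources pass through different point spread functions, and their sum is observed at the frequencies $|n|\le 2M$. We ask what the best point spread functions can guarantee for \emph{all} signals whose sources are $\kappa/M$ apart within each channel, with $\kappa$ fixed and $M$ large. For phase-only designs, the class from which Li and Chi draw theirs at random, the critical value is exactly $\kappa=3/2$. Above it, a single phase step makes demixing stable for any number of sources. Below it, every phase-only design is unstable, whatever the algorithm, already for $M/(\log M)^{0.44}$ sources per channel. At the separation $1/M$ used by Li and Chi, their convex program fails even without noise, for every phase-only design, on some signal with at most $M/(\log M)^{0.2}$ sources per channel. A guarantee that is uniform over signals must therefore lose a power of $\log M$ at that separation. When $\kappa$ is a sufficiently large constant, an explicit chirp lets the same program recover every separated signal.
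\end{abstract}

\section{Introduction}
A sensor shared by $I$ channels records the sum of their outputs. Suppose that each channel carries point sources and blurs them with its own band-limited point spread function. The Fourier coefficients of the recording are then
\begin{equation}\label{model}
y_n=\sum_{i=1}^{I}g_{i,n}\sum_{k=1}^{K_i}a_{ik}e^{-j2\pi n\tau_{ik}},\qquad |n|\le 2M.
\end{equation}
The gains $g_{i,n}$ are known. The amplitudes $a_{ik}\in\mathbb C$ and the locations $\tau_{ik}\in[0,1)$ are to be found. We call the array of gains a \emph{design}, and call it \emph{phase-only} if all gains have modulus one. In the following two settings a design is chosen once and must then serve every signal.

\noindent\textbf{Multi-user channel estimation:} The gains are the pilot symbols of the users. They may be constant-modulus sequences that share the whole band, or they may occupy disjoint sub-bands.

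\noindent\textbf{Depth-resolved imaging:} The channels are depth layers. In a coherent paraxial system, defocus multiplies the transfer function by a quadratic phase, so the design is phase-only.

Li and Chi \cite{LC15} studied two channels with independent uniform phases. They showed that a convex program recovers, with high probability, $K$ sources per channel with separation $1/M$ and random signs, once $M$ exceeds $K$ by logarithmic factors. Could a better design, or a better algorithm, handle every such signal with $M$ proportional to $K$? We show that no phase-only design can do this stably, and we find the separation at which it becomes possible.

\subsection{Related Work and Contributions}
Write the separation as $\kappa/M$. For one channel, Cand\`es and Fernandez-Granda \cite{CFG} proved exact recovery by convex programming at $\kappa=1$, and Moitra \cite{Moitra} located the threshold for noise-tolerant recovery at $\kappa=1/2$. Neither positive result limits the number of sources. For two channels, the journal version \cite{LC19} of \cite{LC15} treats fixed signs and bounded noise, with a bandwidth requirement quadratic in $K$. It also suggests that incoherent mixtures need no more separation than a single channel.

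Known obstructions are mainly of two kinds. The first compares the size or density of the support with the available degrees of freedom, as in system identification \cite{Pfander,VAB}. The second concerns particular random ensembles, such as random rows of Fourier or Walsh matrices \cite{BLM,BLLMR}. Neither excludes a well-chosen design that spreads each source over the whole circle and handles $cM$ sources. Indeed, if convolution is replaced by a random unitary matrix, uniform demixing at linear sparsity is possible on a grid \cite{BLM}. We know of no earlier superlinear lower bound for two-channel demixing at separation $1/M$ that covers all phase-only designs.

Our contributions concern guarantees that are uniform over signals, for large $M$.
\begin{itemize}
\item For two phase-only channels, the threshold for stable demixing is $\kappa=3/2$, whereas counting dimensions gives only $\kappa\ge1$. Below the threshold, instability occurs even when $K/M\to0$.
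\item For $I\ge2$ channels with arbitrary bounded gains, the threshold is $I/2$, in the same strong sense.
\item For every phase-only design, the program of \cite{LC15} fails at separation $1/M$ on a noiseless signal with $K=o(M)$. With a chirp and a large constant $\kappa$, it never fails.
\end{itemize}

The lower bounds use the density form of Hilbert's cube lemma \cite{Sz}. Using cubes to build concentrated polynomials with a prescribed spectrum is a classical idea from the theory of thin sets \cite{FP,Hare}. A related observation of Bourgain for the Walsh system is recorded in \cite{GMPT}. We need a quantitative version, and we combine it with aliasing to obtain separated sources. Proposition~\ref{prop:ext} is a discrete relative of the Ingham--Beurling inequalities in \cite{BKL}. The certificate for the chirp follows the interpolation method of \cite{CFG,LC15}.

\subsection{Organization}
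Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:concl} lists what remains open. We write $\chi(t)=e^{j2\pi t}$ and $\Omega_M=\{-2M,\dots,2M\}$. The symbol $\odot$ is the entrywise product, $\bh_J$ is the restriction of $\bh$ to $J$, and $|\tau|$ is the distance from a location $\tau$ to the nearest integer. Positive constants $C,c$ may depend on fixed parameters such as $\kappa,\beta,I$, and so may the meaning of ``large $M$''. They never depend on the design or the signal.

\section{Limits of Demixing over All Designs}\label{sec:main}
Let $\bc(\tau)=(\chi(-n\tau))_{n\in\Omega_M}$. Let $\cS(\kappa,K)$ be the set of vectors $\sum_k a_k\bc(\tau_k)$ with at most $K$ terms and $|\tau_k-\tau_l|\ge\kappa/M$ for $k\ne l$. We allow $K=\infty$. Model \eqref{model} reads $\by=\sum_i\bg_i\odot\bx_i$, and we normalize designs by $|g_{i,n}|\le1$. Define the stability constant
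\begin{equation}\label{sigma}
\sigma(\bg;\kappa,K)=\inf\frac{\big\|\sum_i\bg_i\odot(\bx_i-\bx_i')\big\|_2}{\big(\sum_i\|\bx_i-\bx_i'\|_2^2\big)^{1/2}},
\end{equation}
where the infimum runs over distinct tuples $(\bx_i)$, $(\bx_i')$ with entries in $\cS(\kappa,K)$.

This constant governs all algorithms. Under noise of Euclidean norm at most $\nu$, the minimax error in estimating $(\bx_i)$ lies between $\nu/\sigma$ and $2\nu/\sigma$. For the upper bound, return any tuple consistent with the data. For the lower bound, scale two tuples until their observations are $2\nu$ apart, and present the midpoint.

Two exponents will appear:
\begin{align*}
\beta_1&=\log_2(\pi/e)=0.2088\ldots,\\
\beta_2&=\log_2(e/2)=0.4426\ldots
\end{align*}

\begin{theorem}\label{thm:main}
Let $I=2$.

(a) Let $\kappa>3/2$. Take $g_{1,n}=1$ for all $n$, and take $g_{2,n}=1$ for $n\le 2M/3$ and $g_{2,n}=-1$ otherwise. Then $\sigma(\bg;\kappa,\infty)\ge c$ for all large $M$.

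(b) Let $0<\kappa<3/2$ and $0<\beta<\beta_2$. For all large $M$, every phase-only design satisfies
\begin{equation}\label{unstable}
\sigma\big(\bg;\kappa,M/(\log M)^{\beta}\big)\le(\log M)^{-c}.
\end{equation}
\end{theorem}

If the moduli of the gains are free, the threshold drops, and no design has a better threshold than frequency division.

\begin{theorem}\label{thm:general}
Fix $I\ge2$.

(a) Let $\kappa>I/2$. Split $\Omega_M$ into $I$ intervals whose sizes differ by at most one, and let $\bg_i$ be the indicator of the $i$th. Then $\sigma(\bg;\kappa,\infty)\ge c$ for all large $M$.

(b) Let $0<\kappa<I/2$ and $0<\beta<\beta_2$. For all large $M$, every design with $|g_{i,n}|\le1$ satisfies \eqref{unstable}.
\end{theorem}

We now return to two phase-only channels. Dividing by $\bg_1$, we may assume that $\bg_1$ is all ones, and we write $\bg$ for $\bg_2$. The convex demixing program of \cite{LC15} is
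\begin{equation}\label{convex}
\min_{\bx_1,\bx_2}\ \|\bx_1\|_\cA+\|\bx_2\|_\cA\quad\text{s.t.}\quad\by=\bx_1+\bg\odot\bx_2,
\end{equation}
where $\|\bx\|_\cA$ is the least value of $\sum_k|a_k|$ over representations $\bx=\sum_ka_k\bc(\tau_k)$. The data are $\by=\bx_1^\star+\bg\odot\bx_2^\star$.

\begin{theorem}\label{thm:fail}
Let $1\le\kappa<5/4$ and $0<\beta<\beta_1$. For all large $M$ and every phase-only $\bg$, there are $\bx_1^\star,\bx_2^\star\in\cS(\kappa,M/(\log M)^\beta)$ that do not solve \eqref{convex}. The optimal value is at most $0.96(\|\bx_1^\star\|_\cA+\|\bx_2^\star\|_\cA)$.
\end{theorem}

\begin{theorem}\label{thm:chirp}
There is an absolute constant $\gamma\ge2$ with the following property. If $M\ge\gamma^2$ and $g_n=\chi(\gamma n^2/M^2)$, then every pair $\bx_1^\star,\bx_2^\star\in\cS(\gamma^2,\infty)$ is the unique solution of \eqref{convex}.
\end{theorem}

The loss in Theorem~\ref{thm:main}(b) has the right form: for $1/2<\kappa<3/2$, the largest sparsity that a phase-only design can handle stably is $M/(\log M)^{\Theta(1)}$. The other half of this statement follows from a sampling theorem of Burstein, Iosevich and Krause \cite{BIK}, and we record it for comparison.

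\begin{prop}\label{prop:compare}
Let $I=2$ and $\kappa>1/2$. For all large $M$, some phase-only design has $\sigma(\bg;\kappa,K)\ge c$ with $K=cM/(\log M\log\log M)$.
\end{prop}

\begin{remark}
The lower bounds choose the signal after the design. They apply to every realization of a random design. They do not contradict \cite[Theorem~1]{LC15}, where the signal is independent of the design, and they do not limit guarantees of that kind.
\end{remark}

\begin{remark}
Without noise, the phase step is easy to decode. Prony's method finds $\bx_1+\bx_2$ from the frequencies $n\le2M/3$. Subtracting this sum leaves $-2\bx_2$ on the remaining frequencies, and a second application finds $\bx_2$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}
We first prove the stability statements by extrapolating from sub-bands. For the lower bounds, we find a cube of frequencies on which the design is nearly constant, and use it to turn an identity on a few frequencies into a sparse signal. We treat the chirp last. We use the Fej\'er kernel
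\[
\varphi_s(\tau)=\sum_{|n|<s}\frac{1-|n|/s}{s}\chi(n\tau)=\Big(\frac{\sin\pi s\tau}{s\sin\pi\tau}\Big)^2,
\]
which has $\varphi_s(0)=1$, mean $1/s$, and $0\le\varphi_s(\tau)\le\min\{1,(2s|\tau|)^{-2}\}$.

\subsection{Extrapolation from a Sub-band}
\begin{prop}\label{prop:ext}
Fix $\kappa,\epsilon>0$ and an integer $r\ge1$, and let $M$ be large. Let $\bh$ be a sum of $r$ elements of $\cS(\kappa,K)$, and let $J\subset\Omega_M$ be an interval with $|J|\ge r(1/\kappa+\epsilon)M$. Then
\[
\|\bh\|_2\le C\|\bh_J\|_2,\qquad\|\bh\|_\cA\le C\sqrt{K/M}\,\|\bh_J\|_2 .
\]
\end{prop}

Sources in different summands may be arbitrarily close.

\begin{proof}
Let $s=\lfloor\epsilon M/6\rfloor$, and let $N$ be the least odd integer with $N\ge M/\kappa+s+1$. Consider the locations $\tau_k$ of one summand. By \cite[Section~2.3]{Moitra}, for $n$ ranging over $N$ consecutive integers and any $u$,
\[
\sum_n\Big|\sum_ku_k\chi(n\tau_k)\Big|^2\ge\Big(N-1-\frac M\kappa\Big)\|u\|_2^2\ge s\|u\|_2^2 .
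\]
Least-norm interpolation therefore gives polynomials $\ell_k$ with frequencies in $[2s,2s+N-1]$, with $\ell_k(\tau_l)=\delta_{kl}$, and with $\|\ell_k\|_\infty\le\sqrt{N/s}\le C$. Put
\[
W(\tau)=\sum_k\ell_k(\tau)\varphi_s(\tau-\tau_k).
\]
Then $W(\tau_k)=1$ for all $k$, and the frequencies of $W$ lie in $[s,(1/\kappa+\epsilon)M]$. Separation gives $\|W\|_\infty\le C$, and also $\|W\|_{L^1}\le CK/M$.

Construct $W_1,\dots,W_r$ for the $r$ summands, and let $V=1-\prod_l(1-W_l)$. This polynomial equals one at every source, and its frequencies lie in $[s,|J|]$. Since $|V|\le C\sum_l|W_l|$, we have $\|V\|_\infty\le C$ and $\|V\|_{L^2}^2\le CK/M$. Extend $h_n$ to all integers $n$ by its exponential-sum formula. In terms of the Fourier coefficients $V_m$,
\begin{equation}\label{recur}
h_n=\sum_mV_mh_{n-m}=\sum_m\bar V_mh_{n+m}.
\end{equation}

Let $J'$ be any interval of at least $|J|$ integers. By \eqref{recur}, the $s$ entries just to its right, or just to its left, are entries of a convolution of $\bh_{J'}$. Their norm is at most $\|V\|_\infty\|\bh_{J'}\|_2$. Starting from $J$, a bounded number of such extensions covers $[-7M,7M]$. Thus $Y(\tau)=\sum_{|n|\le7M}h_n\chi(n\tau)$ has $\|Y\|_{L^2}\le C\|\bh_J\|_2$, which proves the first claim.

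Finally, \eqref{recur} gives $\bh=\int_0^1V(\tau)Y(\tau)\bc(\tau)\,d\tau$. Hence $\|\bh\|_\cA\le\|V\|_{L^2}\|Y\|_{L^2}$.
\end{proof}

In the next two proofs, $\bh_i=\bx_i-\bx_i'$ and $\bv=\sum_i\bg_i\odot\bh_i$.

\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and \ref{thm:general}(a)]
For the phase step, take $\epsilon=2/3-1/\kappa$. The part of $\Omega_M$ with $n\le2M/3$ has at least $8M/3$ elements, and there $\bv=\bh_1+\bh_2$. Proposition~\ref{prop:ext} with $r=4$ gives $\|\bh_1+\bh_2\|_2\le C\|\bv\|_2$. The remaining interval has at least $4M/3$ elements, and there $2\bh_2=(\bh_1+\bh_2)-\bv$. The case $r=2$ gives $\|\bh_2\|_2\le C\|\bv\|_2$, and the same bound for $\bh_1$ follows.

For frequency division, choose $\epsilon$ with $1/\kappa+\epsilon<2/I$. Apply the case $r=2$ to each $\bh_i$ on its own interval, where it equals $\bv$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
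Let $N=4M+1$, and let $\hat f$ be the unitary discrete Fourier transform of $f\in\mathbb C^{\Omega_M}$. Let $S$ contain each $n\in\Omega_M$ independently with probability $1/2$. By \cite[Theorem~1.1]{BIK}, if $Ct\log(2t)\log(2eN/t)\le N$, then with probability $1-o(1)$,
\begin{equation}\label{bik}
\|f_S\|_2^2\ge\tfrac13\|f\|_2^2\quad\text{whenever}\quad\|\hat f\|_1^2\le t\|f\|_2^2 .
\end{equation}
Take $t$ to be a small multiple of $M/(\log M\log\log M)$. Fix $S$ such that \eqref{bik} holds for both $S$ and its complement. Let $\bg_1$ be all ones, and let $\bg_2$ be $1$ on $S$ and $-1$ elsewhere.

Put $w_n=1-|n|/(2M+1)$ and $f_i=\bw\odot\bh_i$. The transform of $\bw\odot\bc(\tau)$ consists of samples of a Fej\'er kernel, so it is nonnegative with sum $\sqrt N$. Hence $\|\hat f_i\|_1\le\sqrt N\|\bh_i\|_\cA$. Because $\kappa>1/2$, Proposition~\ref{prop:ext} applies with $r=2$ on a central interval where $w_n\ge c$. It gives
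\[
\|\bh_i\|_2\le C\|f_i\|_2,\qquad\|\hat f_i\|_1\le C\sqrt K\|f_i\|_2 .
\]
For one choice of sign, $f=f_1\pm f_2$ has $\|f\|_2^2\ge\|f_1\|_2^2+\|f_2\|_2^2$. Then $\|\hat f\|_1^2\le CK\|f\|_2^2$. This $f$ agrees with $\bw\odot\bv$ on $S$ or on its complement. If $CK\le t$, then \eqref{bik} gives $\|f\|_2^2\le3\|\bv\|_2^2$.
\end{proof}

\subsection{Concentrated Polynomials with Spectrum in a Dense Set}
\begin{prop}\label{prop:cube}
Fix $p\in\{1,2\}$, $0<\beta<\beta_p$ and $B>0$. Let $L$ be a large integer and $R\ge L^{3/2}$ an integer. Let $\Lambda\subset\{0,\dots,L-1\}$ have $|\Lambda|\ge L/(\log L)^B$. Then there are $H\subset\Lambda$ and $E\subset\{0,\dots,R-1\}$ with
\[
1\le|H|\le\log L,\qquad|E|\le R/(\log L)^\beta,
\]
such that $f_k=\sum_{a\in H}\chi(ak/R)$, $0\le k<R$, satisfies
\[
\sum_{k\notin E}|f_k|^p\le(\log L)^{-c}\sum_k|f_k|^p .
\]
\end{prop}

\begin{proof}
\emph{One factor.} Let $\omega(\tau)=|1+\chi(\tau)|$ and
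\[
m(s)=\int_0^1\omega^s\,d\tau=\frac{\Gamma(1+s)}{\Gamma(1+s/2)^2}.
\]
We have $m(1)=4/\pi$ and $m(2)=2$. The logarithmic derivative of $m$ is $2\log2-1$ at $1$ and $1/2$ at $2$. In both cases,
\[
p\,m'(p)/m(p)-\log m(p)=\beta_p\log2 .
\]
Fix $\lambda$ with $\beta\log2<\lambda<\beta_p\log2$. The function
\[
\zeta\mapsto(1-\zeta)\lambda+\log m(\zeta p)-\zeta\log m(p)
\]
vanishes at $\zeta=1$ with positive derivative. So it is negative at some $\zeta\in(0,1)$. Choose trigonometric polynomials with $0\le T_-\le\omega^p$ and $T_+\ge\omega^{\zeta p}$ whose means $\mu_-,\mu_+$ are so close to $m(p),m(\zeta p)$ that
\begin{equation}\label{theta}
\vartheta:=e^{(1-\zeta)\lambda}\mu_+\mu_-^{-\zeta}<1 .
\end{equation}
Uniform approximation gives $T_+$. For $p=2$ take $T_-=\omega^2$. For $p=1$ take $\omega^2$ times a nonnegative polynomial approximating $\min\{1/\omega,C\}$ from below, with $C$ large. Let $D\ge1$ bound the two degrees. None of these choices depends on $L$.

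\emph{A cube in $\Lambda$.} Put $\alpha=(\log L)^{-B}$, and let $t$ be the largest integer with $2^t\log(4/\alpha)\le\frac12\log L$. Then $2^t\le\log L$ and $2^t=(\log L)^{1-o(1)}$. Starting from $\Lambda_0=\Lambda$, we choose $d_1,\dots,d_t\in[1,L-1]$ and set
\[
\Lambda_l=\Lambda_{l-1}\cap(\Lambda_{l-1}-d_l).
\]
At step $l$ we forbid every $d$ that satisfies $ud=\sum_{l'<l}u_{l'}d_{l'}$ for some integers $1\le u\le D$ and $|u_{l'}|\le D$. At most $F=D(2D+1)^t=(\log L)^{O(1)}$ values are forbidden. Now
\[
\sum_{d=1}^{L-1}|\Lambda_{l-1}\cap(\Lambda_{l-1}-d)|=\binom{|\Lambda_{l-1}|}{2},
\]
and forbidden values contribute at most $F|\Lambda_{l-1}|$. If $|\Lambda_{l-1}|\ge4F+2$, some allowed $d_l$ thus gives $|\Lambda_l|\ge|\Lambda_{l-1}|^2/(4L)$. By induction, for $l\le t$,
\[
|\Lambda_l|\ge4L(\alpha/4)^{2^l}\ge\sqrt L\ge4F+2,
\]
so all $t$ steps are possible. Pick $a_0\in\Lambda_t$ and let $H=a_0+\{0,d_1\}+\dots+\{0,d_t\}$. Then $H\subset\Lambda$.

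\emph{Concentration.} There is no nontrivial relation $\sum_lu_ld_l=0$ with $|u_l|\le D$. Since $DtL<R$, there is none modulo $R$ either. Hence $|H|=2^t$ and $|f_k|=\prod_l\omega(d_lk/R)$. Also, the average over $k$ of $\prod_lT_\pm(d_lk/R)$ is exactly $\mu_\pm^t$. It follows that
\[
Z:=\frac1R\sum_k|f_k|^p\ge\mu_-^t,\qquad\frac1R\sum_k|f_k|^{\zeta p}\le\mu_+^t .
\]
Let $E=\{k:|f_k|^p>e^{\lambda t}Z\}$. Markov's inequality gives $|E|\le Re^{-\lambda t}\le R/(\log L)^\beta$. By \eqref{theta},
\[
\frac1R\sum_{k\notin E}|f_k|^p\le(e^{\lambda t}Z)^{1-\zeta}\mu_+^t\le\vartheta^tZ,
\]
and $\vartheta^t\le(\log L)^{-c}$.
\end{proof}

\subsection{Reduction to a Few Frequencies}\label{sec:lift}
Fix $I$, an integer $q\ge1$, $p\in\{1,2\}$ and $0<\beta<\beta_p$. Let $M$ be large, and consider any design. Put $L=\lfloor\sqrt M\rfloor$, and let $R$ be the least even integer with $(q+1)R\ge4M+L+1$. Then
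\begin{equation}\label{spacing}
\frac1R=(1+o(1))\frac{q+1}{4M}.
\end{equation}
Let $n_0=-2M-L$ and $n(a,b)=n_0+a+bR$. For $0\le a<L$, the frequency $n(a,b)$ lies in $\Omega_M$ exactly when $1\le b\le q$. Thus a comb of spacing $1/R$, suitably modulated, is seen at only $q$ frequencies.

Divide the unit disc into $O(\log^4M)$ cells of diameter at most $(\log M)^{-2}$. Classify each $a\in\{0,\dots,L-1\}$ by the cells that contain the $Iq$ numbers $g_{i,n(a,b)}$. The largest class $\Lambda$ has at least $L/(\log L)^{5Iq}$ elements. Fix $a_*\in\Lambda$ and put $G_{ib}=g_{i,n(a_*,b)}$. Then
\begin{equation}\label{const}
|g_{i,n(a,b)}-G_{ib}|\le(\log M)^{-2}\qquad(a\in\Lambda).
\end{equation}
If the design is phase-only, so is $G$.

Apply Proposition~\ref{prop:cube} to $\Lambda$, with an exponent between $\beta$ and $\beta_p$. We obtain $H$, $f$ and $E$ with $|H|\le\log M$ and $|E|\le M/(\log M)^\beta$. The fraction $\rho$ of $\sum_k|f_k|^p$ that lies outside $E$ is at most $(\log M)^{-c}$.

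For $\theta\in[0,1)$ and $F\subset\{0,\dots,R-1\}$, define
\begin{equation}\label{comb}
\bX_F(\theta)=\frac1R\sum_{k\in F}f_k\,\chi\Big(n_0\frac{k+\theta}R\Big)\,\bc\Big(\frac{k+\theta}R\Big).
\end{equation}
We omit the subscript when $F$ is the whole set.

\begin{prop}\label{prop:lift}
These vectors have the following properties.

(i) Suppose that $\sum_l\alpha_lG_{i_lb}\,\chi(-b\theta_l)=0$ for $b=1,\dots,q$. Then
\[
\Big\|\sum_l\alpha_l\,\bg_{i_l}\odot\bX(\theta_l)\Big\|_2\le\frac{\sum_l|\alpha_l|}{\log M}.
\]

(ii) If $p=2$, then $\|\bX(\theta)\|_2^2=q|H|$ and $\|\bX_{E^c}(\theta)\|_2^2\le2\rho q|H|$.

(iii) If $p=1$ and $Z=\frac1R\sum_k|f_k|$, then $Z\ge1$, $\|\bX(\theta)\|_\cA\le Z$ and $\|\bX_{E^c}(\theta)\|_\cA\le\rho Z$.
\end{prop}

\begin{proof}
The $n$th entry of $\bX_F(\theta)$ is
\begin{equation}\label{entry}
\chi\Big(-\frac{(n-n_0)\theta}R\Big)\cdot\frac1R\sum_{k\in F}f_k\,\chi\Big(-\frac{(n-n_0)k}R\Big).
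\end{equation}
So $\bX(\theta)$ equals $\chi(-b\theta)\chi(-a\theta/R)$ at $n(a,b)$ for $a\in H$ and $1\le b\le q$, and it vanishes elsewhere. By \eqref{const}, the norm in (i) is at most
\[
\sqrt{q|H|}\,\Big(\frac1{\log^2M}+\frac{2\pi L}R\Big)\sum_l|\alpha_l|,
\]
which proves (i) for large $M$. The same description gives $\|\bX(\theta)\|_2^2=q|H|$.

The modulus of \eqref{entry} has period $R$ in $n$, and $q+1\le2q$ periods cover $\Omega_M$. For $p=2$, Parseval's identity gives
\[
\|\bX_{E^c}(\theta)\|_2^2\le\frac{2q}R\sum_{k\notin E}|f_k|^2=2\rho q|H| .
\]
In (iii), the norm bounds are read off from \eqref{comb}. Finally, $\frac1R\sum_kf_k\chi(-ak/R)=1$ for $a\in H$, so $Z\ge1$.
\end{proof}

\subsection{Instability Below the Threshold}
\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and \ref{thm:general}(b)]
Use Section~\ref{sec:lift} with $p=2$. We first find shifts $\theta_i$ and a unit vector $\alpha\in\mathbb C^I$ with
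\begin{equation}\label{null}
\sum_{i=1}^I\alpha_iG_{ib}\,\chi(-b\theta_i)=0,\qquad b=1,\dots,q.
\end{equation}
For Theorem~\ref{thm:general}, take $q=I-1$ and all $\theta_i=0$. There are then fewer equations than unknowns.

For Theorem~\ref{thm:main}, unit modulus gains one more frequency. Take $q=2$ and $\theta_1=0$. Any two numbers of modulus one can be written as $u\chi(-\theta)$ and $u\chi(-2\theta)$ with $|u|=1$. Apply this to $-G_{11}/G_{21}$ and $-G_{12}/G_{22}$. Then \eqref{null} holds with $\theta_2=\theta$ and $\alpha=(1,u)/\sqrt2$.

In both cases $\kappa<(q+1)/2$. Let $E_0$ and $E_1$ be the even and odd elements of $E$, and put
\[
\bx_i=\alpha_i\bX_{E_0}(\theta_i),\qquad\bx_i'=-\alpha_i\bX_{E_1}(\theta_i).
\]
Each has at most $|E|$ sources. Since $R$ is even, the separation is at least $2/R$, which exceeds $\kappa/M$ by \eqref{spacing}. Moreover,
\[
\bx_i-\bx_i'=\alpha_i\big(\bX(\theta_i)-\bX_{E^c}(\theta_i)\big).
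\]
By Proposition~\ref{prop:lift}, the denominator in \eqref{sigma} is at least $(1-\sqrt{2\rho})\sqrt{q|H|}$. The numerator is at most $\sqrt I\,\big(1/\log M+\sqrt{2\rho q|H|}\big)$. This gives \eqref{unstable}.
\end{proof}

\subsection{Failure of Convex Demixing}
\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Use Section~\ref{sec:lift} with $p=1$ and $q=4$. Here $G_{1b}=1$. Let $S(\theta)=\sum_{b=1}^4G_{2b}\chi(-b\theta)$. The function $|S|^2$ has mean $4$, and its third Fourier coefficient has modulus one. The mean of the nonnegative function $\max|S|^2-|S|^2$ is at least the modulus of any of its coefficients. Hence $\max|S|^2\ge5$.

Choose $\theta$ and $|u|=1$ with $uS(\theta)\le-\sqrt5$. Let $z_b=1+uG_{2b}\chi(-b\theta)$ for $1\le b\le4$. Then $\|z\|_2^2\le8-2\sqrt5<1.9^2$. Expand $z_b=\sum_{l=0}^3\alpha_l\chi(-bl/4)$. By orthogonality,
\[
\sum_l|\alpha_l|\le2\|\alpha\|_2=\|z\|_2<1.9 .
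\]
Proposition~\ref{prop:lift}(i) now gives
\[
\bX(0)+u\,\bg\odot\bX(\theta)=\sum_l\alpha_l\bX(l/4)+\br,
\]
with $\|\br\|_2\le4/\log M$. Also $\|\br\|_\cA\le\|\br\|_2$, because $\br$ is the integral of $\bc(\tau)$ against the density $\sum_nr_n\chi(n\tau)$.

Take $\bx_1^\star=\bX_E(0)$ and $\bx_2^\star=u\bX_E(\theta)$. Each has at most $|E|$ sources, and by \eqref{spacing} the separation is at least $1/R\ge\kappa/M\ge1/M$. For $M\ge64$, a measure with separation $1/M$ has the least total variation among all measures with the same coefficients on $\Omega_M$ \cite[Theorem~1.2]{CFG}. Therefore
\[
\|\bx_1^\star\|_\cA+\|\bx_2^\star\|_\cA=2(1-\rho)Z .
\]
The pair
\begin{align*}
\bx_1&=\bx_1^\star+u\,\bg\odot\bX(\theta)\\
&=\textstyle\sum_l\alpha_l\bX(l/4)-\bX_{E^c}(0)+\br,\\
\bx_2&=\bx_2^\star-u\bX(\theta)=-u\bX_{E^c}(\theta)
\end{align*}
is feasible for \eqref{convex}. By Proposition~\ref{prop:lift}(iii), its objective is at most $(1.9+2\rho+4/\log M)Z$. The ratio of the two objectives is at most $0.95+o(1)$.
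\end{proof}

\subsection{Dual Certificate for the Chirp}
\begin{proof}[Proof of Theorem~\ref{thm:chirp}]
All constants in this proof are independent of $\gamma$. Put $\epsilon=\gamma^{-1/2}$. Let $U$ multiply the $n$th Fourier coefficient by $g_n$. Given unimodular signs $u_{ik}$, we construct a polynomial $P$ with frequencies in $\Omega_M$ such that $P$ and $Q=U^{-1}P$ satisfy
\begin{equation}\label{cert}
\begin{aligned}
P(\tau_{1k})&=u_{1k},&|P|&<1\text{ elsewhere},\\
Q(\tau_{2k})&=u_{2k},&|Q|&<1\text{ elsewhere}.
\end{aligned}
\end{equation}
We may assume that both channels contain a location, by adding one with amplitude zero if necessary.

\emph{Kernels.} Let $\Phi=\varphi_M$ and $\Psi=M\Phi'/\Phi''(0)$, where $\Phi''(0)=-\frac23\pi^2(M^2-1)$. Thus $\Phi(0)=1$, $\Psi'(0)=M$ and $\Phi'(0)=\Psi(0)=0$. The two formulas for $\varphi_M$ give the standard bounds
\begin{align}
0\le\Phi(\tau)&\le1-c\min\{1,M^2|\tau|^2\},\label{peak}\\
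|\Phi^{(l)}(\tau)|&\le CM^l(1+M|\tau|)^{-2},\quad0\le l\le3.\label{tail}
\end{align}
For $F\in\{\Phi,\Psi\}$ we claim that
\begin{equation}\label{cross}
|U^{\pm1}F(\tau)|\le C\min\{\epsilon,\ \gamma^2(M|\tau|)^{-2}\}.
\end{equation}
The coefficients of $F$ are $v(n/M)/M$, where $v(x)$ is a bounded multiple of $(1-|x|)_+$ or of $x(1-|x|)_+$. Van der Corput's test \cite[Theorem~2.2]{GK} bounds a sum of $\chi(\phi(n))$ over $N$ consecutive integers by $C(N\lambda^{1/2}+\lambda^{-1/2})$ when $|\phi''|=\lambda$. For $\lambda=2\gamma/M^2$ and $N\le2M$, this is at most $C\epsilon M$. Summation by parts gives the first bound in \eqref{cross}.

The function $v(x)\chi(\pm\gamma x^2)$ is continuous, and its derivative has total variation at most $C\gamma^2$. So the second differences of the coefficients of $U^{\pm1}F$ have absolute sum at most $C\gamma^2/M^2$. Summing by parts twice gives the second bound.

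\emph{Interpolation.} For an array $z=(\xi_{ik},\eta_{ik})$, let
\[
T_i(\tau)=\sum_k\xi_{ik}\Phi(\tau-\tau_{ik})+\eta_{ik}\Psi(\tau-\tau_{ik}).
\]
Put $P=T_1+UT_2$, so that $Q=T_2+U^{-1}T_1$. In either channel, after the source nearest to $\tau$ is removed, the $l$th nearest remaining source is at distance at least $l\gamma^2/(2M)$. Hence \eqref{cross} gives
\[
\|UT_2\|_\infty+\|U^{-1}T_1\|_\infty\le C\epsilon\|z\|_\infty .
\]
Consider the arc of points whose nearest first-channel source is $\tau_{1k}$. By Bernstein's inequality and \eqref{tail}, on this arc
\begin{equation}\label{local}
P(\tau)=\xi_{1k}\Phi(\tau-\tau_{1k})+\eta_{1k}\Psi(\tau-\tau_{1k})+r(\tau),
\end{equation}
where $|r^{(l)}|\le C\epsilon M^l\|z\|_\infty$ for $l\le2$. The same holds for $Q$ in the second channel. Thus the linear map
\[
z\mapsto\big(P(\tau_{1k}),P'(\tau_{1k})/M,\ Q(\tau_{2k}),Q'(\tau_{2k})/M\big)
\]
is within $C\epsilon$ of the identity in the $\ell_\infty$ operator norm. For large $\gamma$, some $z$ therefore gives the values $u_{ik}$ and zero derivatives. This $z$ is within $C\epsilon$ of $(u_{ik},0)$.

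By \eqref{local}, the function $P(\tau)-u_{1k}\Phi(\tau-\tau_{1k})$ is bounded by $C\epsilon$ on the arc, and its second derivative is bounded by $C\epsilon M^2$. It has a double zero at $\tau_{1k}$. With \eqref{peak} we get
\[
|P(\tau)|\le1-(c-C\epsilon)\min\{1,M^2|\tau-\tau_{1k}|^2\}.
\]
The same argument applies to $Q$. This proves \eqref{cert} for a large absolute constant $\gamma$.

\emph{Uniqueness.} Take $u_{ik}$ to be the signs of the true amplitudes, and pair $\by$ with the coefficient vector of $P$. By \eqref{cert}, every representation of $\by$ by atoms $\bc(\tau)$ and $\bg\odot\bc(\tau)$ has total amplitude at least $\sum|a_{ik}|$. Equality forces it to use only the true locations. The amplitudes of two such representations differ by an array $(\delta_{ik})$ that represents zero. Pairing this with the certificate for the signs of $\delta_{ik}$ gives $\sum|\delta_{ik}|=0$.
\end{proof}

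\section{Conclusions}\label{sec:concl}
With a suitable design, two phase-only channels can be demixed stably, uniformly over signals, at any separation $\kappa/M$ with $\kappa>3/2$. For smaller $\kappa$, no phase-only design does so even for a small constant density of sources. The separation $1/M$ of \cite{LC15} lies in the second regime, where a logarithmic loss is unavoidable in a uniform guarantee.

We have not decided the endpoint cases $\kappa=3/2$ and $\kappa=I/2$. For two phase-only channels and $1/2<\kappa<3/2$, the best exponent of $\log M$ lies between $\beta_2$ and $1$, and we do not know its value. For the convex program, the separation constant needed to recover all signals lies between $5/4$ and the unoptimized constant $\gamma^2$.

\end{document}
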